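# Path and Tree Queries on Probabilistic Graphs: Width Measures for Subdivision-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the query is part of the input, computing the probability of a labeled one-way path query is known to be tractable on downward trees and on two-way paths, but #P-hard on polytrees. Thus treewidth, which delimits the tractable instances in data complexity, does not do so in combined complexity. We ask which measure does.

We answer this for instance classes closed under subdividing edges. Labeled one-way path queries are in PTIME when two measures are bounded: the treewidth after deleting sources and sinks, and a new measure, the *junction width*. They are #P-hard under randomized reductions when members of the class on which the sum of these measures is large can be constructed in polynomial time. In the same sense, we identify the measure for unlabeled one-way path queries and, on bounded-degree classes, for labeled downward tree, two-way path and polytree queries. For classes also closed under connected subgraphs and edge contraction, we need neither constructibility nor randomness: labeled one-way path queries are #P-hard if the class contains all oriented stars, and in PTIME otherwise.

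## 1 Introduction

A probabilistic graph is a directed graph whose edges are present independently with given probabilities. Evaluating a conjunctive query on it means computing the probability that a query graph has a homomorphism to the surviving edges. This is #P-hard in general. For a fixed query, it is tractable on instances of bounded treewidth [2], and under a constructibility assumption no weaker restriction works for all first-order queries [3].

Treewidth no longer explains tractability when the query is part of the input. Amarilli, Monet and Senellart [7] showed that labeled one-way path queries are tractable on downward trees and on two-way paths, but #P-hard on polytrees. All three classes have treewidth 1. Their classification covers a fixed list of classes, so it does not say what the tractable ones have in common or how far they extend. We therefore ask: *which measure of the instance takes the place of treewidth in combined complexity?*

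**Related work.** The classification of [7], which draws on hardness results from [1], was extended to approximation in [4], again for a fixed list of classes. The closest recent work is by Amarilli, Monet and Sagar [6]. Among other results, they compute in polynomial time, on unlabeled graphs of bounded treewidth, the probability that two given vertices are joined by a walk of at least a given length. They do not consider labels or characterize the tractable classes.

Lower bounds for arbitrary constructible families of large treewidth are known for a first-order query [3], and for matchings and edge covers [5]. We take from these works the notion of constructibility and the use of the grid-minor theorem [9]. Their results do not apply to our queries, which can be easy on graphs of large treewidth. We know of no earlier characterization of this kind in combined complexity.

**Problem statement.** We keep the four classes of connected acyclic queries of [7]: one-way paths (1WP), two-way paths (2WP), downward trees (DWT) and polytrees (PT). Instances range over any class that is closed under replacing edges by directed paths, as all classes of [7] are. Such a class restricts how a graph branches, but not its lengths, labels or probabilities. Directed cycles are allowed.

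We say that a measure *governs* a class of queries if bounding it gives tractability, while being able to construct graphs on which it is large gives #P-hardness under randomized reductions (Definition 2.3).

**Results.** Table 1 gives the governing measures.

| Queries | Governing measure | Further assumption | Theorem |
|---|---|---|---|
| unlabeled 1WP | treewidth without sources and sinks | none | 3.1 |
| labeled 1WP | the same, plus junction width | none | 4.1 |
| labeled DWT | treewidth without sinks, plus fan width | bounded degree | 5.1 |
| labeled 2WP, PT | number of branching vertices per component | bounded degree | 5.1 |

*Table 1: Governing measures on subdivision-closed classes.*

After the preliminaries of Section 2, we treat unlabeled paths in Section 3. Section 4 contains the main result, on labeled paths. Junction width is small when every vertex has little branching in its past or little branching in its future. Downward trees and two-way paths both have junction width 1, so one algorithm covers both. Conversely, hardness already holds on subdivided stars, and it transfers to every large junction. This gives an unconditional dichotomy for classes that are also closed under connected subgraphs and contraction (Corollary 4.8). Section 5 treats tree queries, and Section 6 concludes. Two longer proofs are in the appendix.

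## 2 Preliminaries

**Graphs and queries.** Graphs are finite and directed unless stated otherwise. Connectivity and treewidth (tw) ignore orientation, and the *degree* of a vertex is its in-degree plus its out-degree. A *source* has in-degree 0 and a *sink* has out-degree 0. A *merge* vertex has in-degree at least 2, and a *split* vertex has out-degree at least 2. Walks are directed, and every vertex reaches itself.

A 1WP is a directed path, which we identify with its word of labels. A 2WP is an oriented path, a PT is an oriented tree, and a DWT is a tree oriented away from a root. Queries have at least one edge.

Let $\mathcal H$ be a class of unlabeled graphs. The input of $\mathrm{PHom}_L(\mathcal G,\mathcal H)$ is a query $G\in\mathcal G$, a graph $H=(V,E)\in\mathcal H$, and rational probabilities $\pi:E\to[0,1]$. The edges of $G$ and $H$ are labeled arbitrarily over a fixed alphabet containing 0 and 1. A *world* $W\subseteq E$ contains each edge $e$ independently with probability $\pi(e)$. The output is the probability that $W$ contains a *match*, that is, the image of a label-preserving homomorphism from $G$. We write $\mathrm{PHom}_U$ for the problem with a single label.

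**Subdivisions.** A *subdivision* of $H$ replaces each edge by a directed path with the same direction. We say that $H$ *hosts* $K$ if $K$ is a subgraph of a subdivision of $H$. Suppose that $\mathcal H$ is subdivision-closed and that $H\in\mathcal H$ hosts $K$. Then a reduction may use any subdivision of $K$ as an instance, by completing it with edges of probability 0.

**Width measures.** For a vertex $v$, let
$$\mathrm{out}(v)=1+\sum_{u\text{ reachable from }v}\max(0,\ \mathrm{outdeg}(u)-1),$$
and let $\mathrm{in}(v)$ be the same quantity in the reversed graph. In a polytree, these count the sinks that $v$ reaches and the sources that reach $v$.

To interpret them in general, let $v$ be a non-sink, and take a downward tree rooted at $v$ that spans the vertices reachable from $v$. For each other edge $(u,u')$ with $u$ in this tree, attach a new leaf to $u$. We call the result an *unfolding* at $v$. It is a DWT hosted by $H$, it has $\mathrm{out}(v)$ leaves, and its edges correspond to distinct edges of $H$.

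**Definition 2.1.** For a graph $H$:

- $\mathrm{tw}^\circ(H)$ is the treewidth of $H$ with its sources and sinks deleted;
- $\mathrm{tw}^+(H)$ is the treewidth of $H$ with its sinks deleted;
- the *junction width* is $\mathrm{jw}(H)=\max_v\min(\mathrm{in}(v),\mathrm{out}(v))$;
- the *fan width* is $\mathrm{fw}(H)=\max_v\mathrm{out}(v)$;
- $\mathrm{br}(H)$ is the largest number of vertices of degree at least 3 in a connected component.

The last three measures are computable in polynomial time.

**Example 2.2.** Junction width is 1 exactly when no merge vertex reaches a split vertex. This holds for downward trees, two-way paths and directed cycles. It also holds for subdivisions of complete bipartite graphs oriented from left to right, which have unbounded treewidth but $\mathrm{tw}^\circ\le1$. The *star* $S_k$, whose center has $k$ incoming and $k$ outgoing pendant edges, has treewidth 1 and junction width $k$.

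**Definition 2.3.** A class $\mathcal H$ is *$p$-constructible* if, given $k$ in unary, one can compute in polynomial time some $H\in\mathcal H$ with $p(H)\ge k$. The measure $p$ *governs* a problem if both of the following hold for every subdivision-closed class $\mathcal H$:

1. If $p$ is bounded on $\mathcal H$, the problem is in PTIME on $\mathcal H$.
2. If $\mathcal H$ is $p$-constructible, the problem is #P-hard on $\mathcal H$ under zero-error randomized polynomial-time (ZPP) Turing reductions.

As in [3, 5], this says nothing about classes on which $p$ is unbounded but which are not $p$-constructible.

**Sums of products.** Our algorithms use the following standard fact.

**Lemma 2.4** ([8, 11]). *Fix $t$. Suppose that each vertex $v$ of a graph has an explicitly listed domain $D_v$ and a table $f_v:D_v\to\mathbb Q$, and each edge $e=(u,v)$ has a table $g_e:D_u\times D_v\to\mathbb Q$. If the vertices with $|D_v|>1$ induce a graph of treewidth at most $t$, then*
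$$\sum_{s\in\prod_vD_v}\ \prod_vf_v(s_v)\prod_{e=(u,v)}g_e(s_u,s_v)$$
*can be computed in polynomial time.*

**Independent sets.** Throughout, $\Gamma$ is an undirected loopless 3-regular planar graph with vertices $1,\dots,n$ and edges $e_1,\dots,e_m$. Parallel edges are allowed. We write $I(\Gamma)$ for its number of independent sets, which is also its number of vertex covers. Computing $I(\Gamma)$ is #P-hard [12, Theorem 9], and all our reductions start from this problem.

A *stretching* of $\Gamma$ replaces each edge by a path of at least 7 edges, where the lengths may differ. A query and an instance *realize* an undirected graph $\Gamma'$ if:

- the instance has one distinguished edge per vertex of $\Gamma'$, and all other edges have probability 0 or 1;
- the query fails exactly when the distinguished edges that are present form an independent set of $\Gamma'$.

The next lemma cancels the effect of a stretching by a choice of weights, an idea used for matchings in [5]. Its first identity is the Euler-characteristic form of a result of Csorba [10].

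**Lemma 2.5.** *Given a realization of a stretching $\Gamma'$ of $\Gamma$, we can compute $I(\Gamma)$ in polynomial time from the query probabilities for polynomially many choices of probabilities on the distinguished edges.*

*Proof.* For vertex weights $\lambda$, let $Z(\lambda)$ be the sum of $\prod_{u\in J}\lambda_u$ over all independent sets $J$.

Insert three vertices of weight $-1$ into an edge $xy$. Summing over these vertices gives the factor $-1$, $-1$ or $0$ when $J$ contains zero, one or two of $x,y$. So the insertion multiplies $Z$ by $-1$. Inserting four vertices of weight $-1/2$ gives the factors $-1/4$, $-1/4$ and $0$, so it multiplies $Z$ by $-1/4$.

Every integer at least 6 is a sum of threes and fours. Hence we can compute weights $\lambda_u\in\{1,-1,-1/2\}$ on $\Gamma'$ and a number $c\ne0$ with $Z(\lambda)=c\,I(\Gamma)$.

For an integer $t\ge2$, give the edge of $u$ the probability $(\lambda_u+t)/(1+\lambda_u+t)$. The query then fails with probability $Z(\lambda+t)/\prod_u(1+\lambda_u+t)$. The numerator is a polynomial in $t$ of degree at most $|V(\Gamma')|$. We interpolate it and evaluate it at $t=0$. ∎

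## 3 Unlabeled Path Queries

We begin with the case of a single label. Its lower bound is reused in the next two sections.

**Theorem 3.1.** *The measure $\mathrm{tw}^\circ$ governs $\mathrm{PHom}_U(\mathrm{1WP},\cdot)$.*

The theorem follows from Propositions 3.4 and 3.5, together with Lemma 2.5.

### 3.1 Hardness Results

We use the following consequence of the polynomial grid-minor theorem.

**Theorem 3.2** ([9], as stated in [5, Theorem 2.1]). *There are a constant $c$ and a ZPP algorithm that, given an undirected planar graph $A$ of maximum degree 3 and an undirected graph of treewidth at least $|V(A)|^c$, finds a subdivision of $A$ as a subgraph of the latter.*

This gives no control over orientations. We obtain the control we need by forcing paths to change direction. For an acyclic graph $K$, let $R(K)$ be the undirected bipartite graph that joins each source of $K$ to the sinks that it reaches.

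**Lemma 3.3.** *There is a polynomial $\theta$ such that, given $\Gamma$ and a graph of treewidth at least $\theta(n)$, we can find in ZPP an acyclic subgraph $K$ with the following properties.*

1. *$R(K)$ is a subdivision of $\Gamma$ with at least 14 inner vertices on each edge.*
2. *Every source of $K$ has an outgoing edge through which it reaches only one sink.*

*Proof.* A *diamond* has vertices $p,q,q',r$ and all edges between them except $pr$. Replace each edge of $\Gamma$ by a chain of 16 diamonds, linked by single edges at their vertices $p$ and $r$. The result is planar and 3-regular. Find a subdivision of it using Theorem 3.2, and keep one directed edge for each of its undirected edges.

A *turn* of an oriented path is an inner vertex whose two edges both enter it or both leave it. Consider the routes $pqq'r$ and $pq'qr$ through a subdivided diamond. They are preceded by the same edge, and they traverse the path between $q$ and $q'$ in opposite senses. So one of them, together with the preceding edge, has a turn. Keep that route in each diamond.

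We obtain an oriented subdivision $K$ of $\Gamma$ with at least 16 turns on the path of each edge. In particular, $K$ is acyclic. The turns and the vertices of $\Gamma$ cut $K$ into directed *segments*. Every source starts a segment that ends in a turn, and that turn is a sink. This proves (2).

Let $x$ be a vertex of $\Gamma$ that is neither a source nor a sink of $K$. One of its three segments is its only incoming segment or its only outgoing one. Call this segment *special*. A source-to-sink path of $K$ is either a single segment, or passes through exactly one such $x$, using its special segment and one of the other two.

Hence $R(K)$ is obtained by replacing segments by edges and contracting the special ones. On each edge of $\Gamma$, this absorbs at most two turns into the endpoints, which proves (1). ∎

**Proposition 3.4.** *Given $\Gamma$ and $H$ with $\mathrm{tw}^\circ(H)\ge\theta(n)$, we can realize a stretching of $\Gamma$ in ZPP, using an unlabeled 1WP query and a subdivision of $H$.*

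*Proof.* Apply Lemma 3.3 to $H$ with its sources and sinks deleted. Each source of $K$ has an incoming edge in $H$, each sink of $K$ has an outgoing edge in $H$, and these edges are not in $K$. Cutting them in three shows that $H$ hosts $K$ together with a pendant edge into each source and a pendant edge out of each sink. The pendant edges are the distinguished edges.

Let $h=|V(K)|$. Give height $h$ to the sources of $K$. Give every other vertex, as its height, the length of a longest directed path of $K$ starting there. Heights decrease along edges. Subdivide each edge of $K$ into a path whose length is the difference in height, with probability 1 on all its edges.

All source-to-sink paths now have length $h$. So a walk of length $h+2$ exists exactly when the pendant edges of two vertices adjacent in $R(K)$ are present. Thus the path query of length $h+2$ realizes $R(K)$. ∎

### 3.2 Tractability Results

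Tractability on bounded treewidth was anticipated in [7], and proved in [6] for walks with given endpoints. We include a short proof of the variant that we need.

**Proposition 3.5.** *If $\mathrm{tw}^\circ$ is bounded on $\mathcal H$, then $\mathrm{PHom}_U(\mathrm{1WP},\mathcal H)$ is in PTIME.*

*Proof.* Let the query have length $\ell$. It fails in $W$ exactly when some $d:V\to\{0,\dots,\ell-1\}$ satisfies, at every vertex $v$,
$$d(v)=\max\bigl(\{0\}\cup\{1+d(u):(v,u)\in W\}\bigr).$$
Such a function is unique, since it gives the length of a longest walk from each vertex.

For fixed $d$, these equations are independent events. The one at $v$ has probability $q_v(d(v))-q_v(d(v)-1)$, where $q_v(-1)=0$ and, for $j\ge0$,
$$q_v(j)=\prod_{(v,u)\in E,\ d(u)\ge j}(1-\pi(v,u)).$$

We sum over $d$ and expand each difference using a bit $b(v)\le d(v)$ of weight $(-1)^{b(v)}$. The edge $(v,u)$ contributes $1-\pi(v,u)$ if $d(u)\ge d(v)-b(v)$, and 1 otherwise.

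At a sink, the sum reduces to the single value $(d,b)=(0,0)$. At any other source it telescopes to the single value $(\ell-1,0)$. So Lemma 2.4 applies. ∎

## 4 Labeled Path Queries

Labels create a second cause of hardness, which junction width measures.

**Theorem 4.1.** *The measure $\mathrm{tw}^\circ+\mathrm{jw}$ governs $\mathrm{PHom}_L(\mathrm{1WP},\cdot)$.*

### 4.1 Hardness Results

**Definition 4.2.** A *$k$-junction* of $H$ consists of a vertex $v$, a set of $k$ edges called *entries*, and a set of $k$ edges called *exits*. The two sets may overlap. We require that, after deleting all entries and exits, the head of each entry reaches $v$, and $v$ reaches the tail of each exit.

In an acyclic graph, the leaf edges of the forward and backward unfoldings at a vertex give a junction. With cycles, the exits may lie on the paths needed by the entries, and conversely. This costs only a polynomial loss.

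**Lemma 4.3.** *If $\mathrm{jw}(H)\ge3k^3$, then a $k$-junction of $H$ can be found in polynomial time.*

*Proof sketch.* A path through many merge vertices, followed by much branching, is already a junction. If there is no such path in either direction, we find many outgoing paths with few merge vertices and many incoming paths with few split vertices. Few pairs of these paths interfere. The full proof is in Appendix A. ∎

The hardness proof for polytrees in [7, Proposition 4.1] attaches a side branch to each occurrence of a variable. A junction need not have such branches, so we store the input graph in the overlaps of the query word with itself.

**Proposition 4.4.** *Given $\Gamma$ and an $(n+7m)$-junction of $H$, we can realize a stretching of $\Gamma$ in deterministic polynomial time, using a labeled 1WP query and a subdivision of $H$.*

*Proof.* Replace each edge of $\Gamma$ by a path of four edges. This gives a bipartite graph $\Gamma_1$, with sides $X=\{x_1,x_2,\dots\}$ and $Y=\{y_1,y_2,\dots\}$ and edge set $E_1$. It has $n+7m$ vertices and edges in total. Let $r=\max(|X|,|Y|)$.

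*The word.* Over the four letters $\langle,\ a,\ b,\ \rangle$, define
$$w=\langle\,a^{r+1}\ \Bigl(\prod_{x_iy_j\in E_1}\langle\,a^ib^j\,\rangle\Bigr)\ b^{r+1}\,\rangle .$$
We call $\langle a^ib^j\rangle$ the *block* of the edge $x_iy_j$. We name some positions between letters, all distinct:

- $c(x_i)$ follows the prefix $\langle a^i$ of $w$;
- $c(y_j)$ precedes the suffix $b^j\rangle$ of $w$;
- $c(e)$ separates the $a$'s from the $b$'s in the block of $e$.

For $z\in E_1\cup Y$, let $P_z$ be the prefix of $w$ ending at $c(z)$. For $z'\in E_1\cup X$, let $Q_{z'}$ be the suffix starting at $c(z')$.

We claim that *$w$ is a factor of $P_zQ_{z'}$ if and only if $(z,z')$ is $(e,x_i)$, $(e,e)$ or $(y_j,e)$ for some edge $e=x_iy_j$.*

Both words are shorter than $w$. So an occurrence cuts $w$, at some position $c$, into a nonempty suffix of $P_z$ and a nonempty prefix of $Q_{z'}$. That suffix starts with $\langle$. If it is all of $P_z$, then $c=c(z)$. Otherwise it starts at the block of some edge $e=x_iy_j$. Since $\langle a^ib$ is not a prefix of $w$, the word $P_z$ ends before the first $b$ of this block. Thus $z=e$ and $c=c(x_i)$.

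Symmetrically, either $c=c(z')$, or $z'$ is an edge and $c$ is the position of its endpoint in $Y$. Comparing the possibilities for $c$ leaves exactly the three listed pairs. They do give occurrences, cut at $c(x_i)$, $c(e)$ and $c(y_j)$ respectively. This proves the claim.

Let $\Gamma'$ join $P_z$ to $Q_{z'}$ when $w$ is a factor of $P_zQ_{z'}$. By the claim, $\Gamma'$ is $\Gamma_1$ with each edge $e=x_iy_j$ replaced by the path $Q_{x_i},P_e,Q_e,P_{y_j}$. So it is a stretching of $\Gamma$.

*The instance.* Let $H_0$ be $H$ without its entries and exits. Give its edges label 0 and probability 1. Let $L=|V(H)|$. For a word $u$, define $\widehat u$ by writing the four letters as $1$, $11$, $111$ and $1111$, with $0^{2L}$ between consecutive letters.

Assign distinct entries to the words $P_z$ and distinct exits to the words $Q_{z'}$. Subdivide each edge that is an entry or an exit into the following parts, in order:

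1. If it is the exit of a word $Q$, an *out-leg* spelling $0^{L-d}\,\widehat Q\,0$. Here $d<L$ is the distance in $H_0$ from $v$ to its tail.
2. One edge of probability 0.
3. If it is the entry of a word $P$, an *in-leg* spelling $0\,\widehat P\,0^{L-d'}$. Here $d'<L$ is the distance in $H_0$ from its head to $v$.

The distinguished edges are the first edge of each out-leg and the last edge of each in-leg. The other edges of the legs have probability 1. The query is $0\,\widehat w\,0$.

Suppose that $P$ and $Q$ are adjacent in $\Gamma'$ and both their distinguished edges are present. Follow the in-leg of $P$, shortest paths to and from $v$, and the out-leg of $Q$. This walk spells $0\,\widehat{PQ}\,0$, which contains the query as a factor.

Conversely, a walk can use at most one in-leg, at its start, and at most one out-leg, at its end. Only legs carry the label 1. In a walk spelling the query, each run of 1's lies between two 0's, so it is a complete run of a leg. These runs spell $w$, which is too long for one leg. Hence the walk uses the distinguished edges of some $P$ and some $Q$, and $w$ is a factor of $PQ$. Thus we have realized $\Gamma'$. ∎

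The hardness part of Theorem 4.1 follows. Given $\Gamma$, let $k=n+7m$ and construct $H\in\mathcal H$ with $\mathrm{tw}^\circ(H)+\mathrm{jw}(H)\ge\theta(n)+3k^3$. If $\mathrm{jw}(H)\ge3k^3$, apply Lemma 4.3 and Proposition 4.4. Otherwise, apply Proposition 3.4. In both cases Lemma 2.5 gives $I(\Gamma)$.

### 4.2 Tractability Results

The labeled algorithms of [7] rely on the matches forming a β-acyclic hypergraph. This already fails for a path of length 2 in a directed triangle. Instead, we let each vertex record its entire surviving future or its entire surviving past.

For $W\subseteq E$, let $W{\downarrow}v$ be the set of edges of $W$ whose tail is reachable from $v$ in $W$. Let $D_v=\{W{\downarrow}v:W\subseteq E\}$ be the set of possible *futures* of $v$.

**Lemma 4.5.** *Fix $k$. If $\mathrm{out}(v)\le k$, then $|D_v|\le(|E|+1)^{2k}$, and $D_v$ can be listed in polynomial time.*

*Proof.* Call an edge *initial* if its tail is $v$ or a split vertex reachable from $v$ in $H$. Since $d\le2(d-1)$ for $d\ge2$, there are fewer than $2k$ initial edges. The *track* of an initial edge is the walk that starts with it and continues as long as the current vertex has out-degree 1 in $H$ and the next edge is new.

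For $f\in W{\downarrow}v$, take a shortest walk in $W$ that starts at $v$ and ends with $f$. Its portion from the last initial edge onward is a prefix of a track, and lies in $W{\downarrow}v$. So $W{\downarrow}v$ is a union of one prefix, possibly empty, of each track. We list all such unions $s$ and keep those with $s{\downarrow}v=s$. ∎

The consistency of futures can be checked edge by edge, even in the presence of cycles. Let $F\subseteq V$ be closed under successors. A family $(s_v)_{v\in F}$ with $s_v\in D_v$ is *coherent* if, for every edge $(v,u)$ with $v\in F$,
$$(v,u)\in s_v\ \Longrightarrow\ s_u=s_v{\downarrow}u .$$

**Lemma 4.6.** *The map $W\mapsto(W{\downarrow}v)_{v\in F}$ is a bijection from the sets of edges with tails in $F$ to the coherent families.*

*Proof.* If $v$ reaches $u$ in $W$, then $(W{\downarrow}v){\downarrow}u=W{\downarrow}u$. So the image of $W$ is coherent. The map is injective because $(v,u)\in W$ exactly when $(v,u)\in W{\downarrow}v$.

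Given a coherent family, let $W=\{(v,u):(v,u)\in s_v\}$, and fix $v\in F$. We show by induction along walks that $s_z=s_v{\downarrow}z$ for every $z$ reachable from $v$ in $s_v$. This holds for $z=v$ because $s_v\in D_v$. If it holds for $z$ and $(z,u)\in s_v$, then $(z,u)\in s_z$, so $s_u=s_z{\downarrow}u=s_v{\downarrow}u$.

Therefore each such $z$ has the same outgoing edges in $s_v$, in $s_z$ and in $W$. Exploring $W$ from $v$ is thus the same as exploring $s_v$, which gives $W{\downarrow}v=s_v$. ∎

Reversing all edges gives the same two lemmas for *pasts*.

**Proposition 4.7.** *If $\mathrm{tw}^\circ$ and $\mathrm{jw}$ are bounded on $\mathcal H$, then $\mathrm{PHom}_L(\mathrm{1WP},\mathcal H)$ is in PTIME. The same holds for regular path queries, which ask for a walk whose word is accepted by a nondeterministic automaton given in the input.*

*Proof.* We may assume that the empty word is not accepted, as otherwise the answer is 1. Let $k\ge1$ bound the junction width. Let $P$ be the set of non-sinks with $\mathrm{in}(v)\le k$, and let $F=V\setminus P$. Then $P$ is closed under predecessors, $F$ is closed under successors, and $\mathrm{out}(v)\le k$ on $F$. Every edge lies inside $P$, lies inside $F$, or *crosses* from $P$ to $F$.

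The domain of $v\in F$ is its set of futures, and the domain of $v\in P$ is its set of pasts. Lemma 4.5 lists these domains. Sources and sinks have the single value $\emptyset$.

For $v\in F$, let $\omega_v(s)$ be the probability that the present outgoing edges of $v$ are exactly its outgoing edges in $s$. For $v\in P$, define $\omega_v(s)$ in the same way with incoming edges. By Lemma 4.6 and its reverse, the outcomes of the non-crossing edges correspond bijectively to the families that are coherent on $P$ and on $F$. Such an outcome has probability $\prod_v\omega_v(s_v)$.

A walk inside $F$ lies in the future of its first vertex. A walk inside $P$ lies in the past of its last vertex. Any other walk uses exactly one crossing edge $e=(u,v)$, and lies in $s_u\cup\{e\}\cup s_v$. So the probability that the query fails is the sum of Lemma 2.4 for the following tables:

- $f_v(s)$ is 0 if $s$ contains a match, and $\omega_v(s)$ otherwise.
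- For a non-crossing edge, $g_e$ is the indicator of its coherence condition.
- For a crossing edge $e=(u,v)$, $g_e(s_u,s_v)$ is $1-\pi(e)$ if $s_u\cup\{e\}\cup s_v$ contains a match, and 1 otherwise.

Each test for a match is a reachability test in the product with the automaton, so the tables are computable in polynomial time. Since $\mathrm{tw}^\circ$ is bounded, Lemma 2.4 applies. ∎

This completes the proof of Theorem 4.1.

### 4.3 Classes Closed under Contraction

Every class studied in [7] is also closed under taking connected subgraphs and contracting edges. For such classes we obtain a full dichotomy.

**Corollary 4.8.** *Let $\mathcal H$ be closed under subdivision, connected subgraphs and edge contraction. If $\mathcal H$ contains every star $S_k$, then $\mathrm{PHom}_L(\mathrm{1WP},\mathcal H)$ is #P-hard under deterministic Turing reductions. Otherwise it is in PTIME.*

*Proof.* The star $S_k$ has a $k$-junction, so Proposition 4.4 and Lemma 2.5 give hardness.

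Suppose that $S_k\notin\mathcal H$, and let $H\in\mathcal H$. No subtree $C$ of $H$ can have both $k$ edges outside $C$ with heads in $C$ and $k$ edges outside $C$ with tails in $C$, even if these sets overlap. Otherwise we could cut those edges in three, keep the appropriate end pieces, and contract $C$ to obtain $S_k$.

Hence $H$ has no $k$-junction, so $\mathrm{jw}(H)<3k^3$ by Lemma 4.3. Also, each component has fewer than $k$ edges outside a spanning tree, so $\mathrm{tw}(H)\le k$. Proposition 4.7 applies. ∎

## 5 Labeled Tree Queries

We now allow the query to branch or to change direction. Here we assume that the instances have bounded degree.

**Theorem 5.1.** *Among classes of bounded degree:*

1. *$\mathrm{tw}^++\mathrm{fw}$ governs $\mathrm{PHom}_L(\mathrm{DWT},\cdot)$;*
2. *$\mathrm{br}$ governs $\mathrm{PHom}_L(\mathrm{2WP},\cdot)$ and $\mathrm{PHom}_L(\mathrm{PT},\cdot)$.*

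Let $\Delta$ be the degree bound, and put $\kappa=2nm\Delta$.

### 5.1 Hardness Results

DWT and 2WP queries are known to be hard on downward trees ([1]; [7, Propositions 4.4 and 4.5]). We need a reduction that works for any prescribed branching pattern.

**Proposition 5.2.** *Given $\Gamma$ and $H$ of degree at most $\Delta$ with $\mathrm{fw}(H)\ge\kappa$, we can compute $I(\Gamma)$ in polynomial time from one query probability on a subdivision of $H$. The query can be chosen to be a DWT or a 2WP.*

*Proof.* Take an unfolding with at least $\kappa$ leaves. Some edge at its root has at least $2nm$ leaves below it. Keep only that root edge and the paths to $n(2m-1)$ of these leaves. Index the leaves by the pairs $(i,d)$ with $1\le i\le n$ and $|d|<m$. Let $L$ be the number of vertices of this tree plus $2m$.

Subdivide the root edge into $m$ edges, and subdivide the leaf edges so that leaf $(i,d)$ has depth $L+d$. Label all edges 0. By further subdivision, extend leaf $(i,d)$ with a *tag*, a path spelling $1^i0$. The last edge of each tag $(i,0)$ has probability $1/2$. All other edges of the tree have probability 1.

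The query is a root with one branch $0^{L-t}1^i0$ for each edge $e_t$ of $\Gamma$ and each endpoint $i$ of $e_t$.

If the root is mapped to depth $r$, the branch for $(t,i)$ must end with the whole tag $(i,r-t)$. Taking $t=1$ and $t=m$ shows that $1\le r\le m$. Taking $t=r$ shows that the tags $(i,0)$ of both endpoints of $e_r$ survive. Conversely, if these two tags survive, we can map the root to the unique vertex of depth $r$, because all other required tags are certain. So the query fails with probability $I(\Gamma)/2^n$.

For a 2WP query, traverse each branch forward and then backward, one branch after another. In-degrees in the tree are at most 1, so each backward traversal returns to its start. The two queries therefore hold in the same worlds. ∎

**Proposition 5.3.** *Given $\Gamma$ and $H$ with $\mathrm{tw}^+(H)\ge\theta(n)$, we can realize a stretching of $\Gamma$ in ZPP, using a labeled DWT query and a subdivision of $H$.*

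*Proof.* Apply Lemma 3.3 to $H$ with its sinks deleted. Proceed as in Proposition 3.4, but add pendant edges only at the sinks of $K$.

For each source $a$ of $K$, choose an outgoing edge through which it reaches a single sink $b(a)$. Give label 1 to the first edge of its subdivision. Give label 0 to all other edges. The query is a root with the two branches $10^h$ and $0^{h+1}$.

The root can only be mapped to a source $a$. It can be mapped there exactly when the pendant edges of $b(a)$ and of another neighbor of $a$ in $R(K)$ are present. So we realize the graph obtained from $R(K)$ by contracting all edges $a\,b(a)$.

On the path of each edge of $\Gamma$, at least 7 inner vertices of $R(K)$ are sources, and each retains one uncontracted edge. Thus the realized graph is a stretching. ∎

Hardness in Theorem 5.1(1) follows by constructing $H$ with $\mathrm{tw}^+(H)+\mathrm{fw}(H)\ge\theta(n)+\kappa$. If $\mathrm{fw}(H)\ge\kappa$, we apply Proposition 5.2. Otherwise we apply Proposition 5.3 and Lemma 2.5.

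Two-way queries can also exploit branching vertices that no directed path connects. The next result gives hardness in Theorem 5.1(2).

**Proposition 5.4.** *Given $\Gamma$ and $H$ of degree at most $\Delta$ with $\mathrm{br}(H)\ge8n^2\kappa^2\Delta$, we can compute $I(\Gamma)$ in polynomial time from the probability of one labeled 2WP query on a subdivision of $H$.*

*Proof sketch.* If Proposition 5.2 applies in neither direction, we find $n$ regions with four leaves each. We subdivide so that a shallow zigzag moves freely within a region but cannot leave it, while deeper zigzags move between regions. The query then checks each edge of $\Gamma$ in turn by visiting the region of one of its endpoints. The full proof is in Appendix B. ∎

### 5.2 Tractability Results

**Proposition 5.5.** *If $\mathrm{tw}^+$ and $\mathrm{fw}$ are bounded on $\mathcal H$, then $\mathrm{PHom}_L(\mathrm{DWT},\mathcal H)$ is in PTIME.*

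*Proof.* Follow the proof of Proposition 4.7 with $F=V$. Sinks have a single future, and every match lies in the future of the image of the root. Testing an edge set for a match of a tree query takes polynomial time [13]. ∎

**Proposition 5.6.** *If the degree and $\mathrm{br}$ are bounded on $\mathcal H$, then $\mathrm{PHom}_L(\mathrm{PT},\mathcal H)$ is in PTIME.*

*Proof.* The query is connected, so its failure probability is a product over components. We may therefore assume that $H$ is connected.

Let $B$ consist of the vertices of degree at least 3 and one arbitrary vertex. Ignoring orientation, the edges split into at most $\Delta|B|$ *threads*. These are paths or cycles that start in $B$, have no inner vertex in $B$, and end in $B$ or at a vertex of degree 1.

For each thread, condition on its first and last absent edges, or on its having none. There are polynomially many cases, each with an explicit probability. In each case, delete the edges known to be absent.

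The components that meet $B$ then contain only certain edges, and we test them for a match [13]. The other components are two-way paths with independent edges. On these, the probability of any connected query is computable in polynomial time [7, Proposition 4.11]. ∎

This completes the proof of Theorem 5.1.

## 6 Conclusion

On subdivision-closed classes, and up to constructibility, labeled one-way path queries are hard for exactly two reasons:

- large treewidth away from the sources and sinks, which is already hard without labels;
- a large junction, which is hard even in a tree with one branching vertex.

The tractability of these queries on downward trees and on two-way paths comes from a single property, junction width 1. On bounded-degree classes, Table 1 gives the corresponding measures for the other labeled connected acyclic query classes of [7].

**Future work.** We have not classified tree queries on classes of unbounded degree. The proof of Proposition 5.2 breaks down there, because the branching may be concentrated at a source. We also leave open the case of unlabeled two-way queries. Its measure must differ from br, since these queries are tractable on all downward trees [7, Proposition 3.6]. Finally, our lower bounds rely on choosing the lengths of paths, and we do not know what replaces our measures without closure under subdivision.

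## A Proof of Lemma 4.3

Choose $v$ with $\mathrm{in}(v),\mathrm{out}(v)\ge3k^3$, and let $T$ be an unfolding at $v$. We identify its edges with edges of $H$. *Mark* the vertices of $T$, other than its root and leaves, that are merge vertices of $H$.

**First case.** Suppose that some non-leaf $u$ has at least $k$ leaves below it, and at least $k$ marked vertices on the path from $v$ to $u$, including $u$.

For $k$ of these marked vertices, take as an entry an incoming edge other than the edge from the parent. As exits, take $k$ leaf edges below $u$. The paths of $T$ from the marked vertices to $u$, and from $u$ to the tails of the exits, use only edges from a parent to a non-leaf. So they avoid all entries and exits, and we have a $k$-junction at $u$.

We are also done if this case occurs in the reversed graph.

**Second case.** Otherwise, truncate each branch of $T$ at its $k$-th marked vertex, if there is one. Each new leaf replaces fewer than $k$ old leaves, so at least $M=3k^2$ leaves remain. Then repeatedly delete any leaf that is an only child. This preserves the number of leaves.

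Choose $M$ root-to-leaf paths, called *out-paths*, and call their last edges *candidate exits*. They have three properties:

- A candidate exit lies on no other out-path.
- The tail of each candidate exit is a split vertex of $H$.
- Each out-path has fewer than $k$ marked inner vertices, so at most $k$ of its edges enter a merge vertex of $H$.

In the reversed graph, we similarly obtain $M$ *in-paths* to $v$, whose first edges are *candidate entries*. Each candidate entry enters a merge vertex, and each in-path has at most $k$ edges leaving a split vertex. Consequently, an out-path contains at most $k$ candidate entries, and an in-path contains at most $k$ candidate exits.

Say that an in-path and an out-path *clash* if either contains the candidate edge of the other. There are at most $2kM$ clashing pairs. The $k$ out-paths with the fewest clashes are therefore involved in at most $2k^2$ clashes. At least $M-2k^2\ge k$ in-paths clash with none of them.

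The candidate edges of these $k$ out-paths and of $k$ such in-paths form a $k$-junction at $v$. All steps take polynomial time. ∎

## B Proof of Proposition 5.4

Let $M=4n\kappa^2$. Take a spanning tree of a component with at least $2n\Delta M$ vertices of degree at least 3. Cut every other edge of the component in three, and keep its two end pieces.

This gives a polytree $T$ hosted by $H$, in which the original vertices keep their degrees. So $T$ has more than $2n\Delta M$ leaves. Reversing both the instance and the query preserves the problem. We may thus assume that more than $n\Delta M$ leaves are sinks, and we call these leaves *ports*.

If some vertex of $T$ has $\mathrm{out}(v)\ge\kappa$ or $\mathrm{in}(v)\ge\kappa$, apply Proposition 5.2 to $T$ or to its reverse. Assume from now on that there is no such vertex.

**Finding regions.** Root the underlying undirected tree anywhere. A minimal rooted subtree with at least $M$ ports has at most $\Delta M$ ports. Remove such a subtree by cutting the edge above it, and do this $n$ times. We obtain $n$ disjoint *pieces* with at least $M$ ports each.

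Let $U$ be the set of vertices of $T$ that reach the tail of a cut edge. It is nonempty, closed under predecessors, and contains no sink. It contains at most $n\kappa$ sources, and at most $n\kappa^2$ directed paths lead from these sources to sinks. Every edge leaving $U$ lies on such a path, and each path leaves $U$ once. So at most $n\kappa^2$ edges leave $U$.

Call the components of $T-U$ *regions*. Since $T$ is connected, every region is entered by an edge from $U$. Hence there are at most $n\kappa^2$ regions. No region contains a cut edge, so each piece contains a region with at least four ports. Choose one in each piece, and call them $C_1,\dots,C_n$.

**Heights.** Let $h=|V(T)|$, and let $\ell(v)$ be the length of a longest directed path from $v$. Assign heights as follows:

- Outside $U$, sources have height $h$, and other vertices have height $\ell(v)$.
- In $U$, sources have height $2h$, and other vertices have height $h+\ell(v)$.

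Heights decrease along edges. Subdivide so that each edge descends by exactly 1. Give all edges label 0 and probability 1.

**Zigzags.** A 2WP *links* $p$ to $q$ if it has a homomorphism sending its first vertex to $p$ and its last vertex to $q$. Let $\sigma_j$ consist of $j$ backward edges followed by $j$ forward edges, all labeled 0. It links a sink exactly to the sinks with which it shares an ancestor of height $j$. Define by concatenation
$$A=(\sigma_h)^h,\qquad B=(A\,\sigma_{2h}\,A)^h .$$

*The path $A$ links two sinks if and only if they are in the same region.* A vertex of height $h$ is a source outside $U$, or subdivides an edge leaving $U$. All sinks below it are in one region, so $\sigma_h$ never changes the region.

Conversely, join two sinks by an undirected path in their region of $T-U$, and choose a sink below each vertex of this path. Consecutive chosen sinks have a common ancestor of height at most $h$. Since all sources have height at least $h$, they also have one of height exactly $h$, so $\sigma_h$ links them. The path has fewer than $h$ edges, and $\sigma_h$ links every sink to itself. This proves the claim.

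*The path $B$ links any two sinks.* By the same argument along an undirected path of $T$, it suffices to show that $A\sigma_{2h}A$ links any two sinks, possibly equal, below a common source. If that source is in $U$, use $\sigma_{2h}$, and let both copies of $A$ return to their start. Otherwise the two sinks are in the same region. This region is entered from $U$, so it contains a sink $z$ below a source of $U$. Move to $z$ with $A$, link $z$ to itself with $\sigma_{2h}$, and move to the target with $A$.

**The reduction.** A *tag* of type $t$ is a directed path spelling $1^{t+1}0$. We can attach a tag to a port by further subdividing its edge. In the region $C_i$, use four distinct ports to attach:

- a certain tag of type $t$ for each of the three edges $e_t$ incident to $i$;
- a tag of type 0, whose first edge is certain and whose last edge has probability $1/2$.

Tags begin with label 1, so they do not affect the two claims above.

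Let $\rho_t$ be the 2WP that traverses $1^{t+1}0$ forward and then backward. The query is the concatenation of the paths $\rho_t\,A\,\rho_0\,B$ for $t=1,\dots,m$.

The forward half of any $\rho_t$ must be mapped to a suffix of a tag. The backward half then returns to its start, because in-degrees along tags are 1. The next query edge is a backward edge labeled 0, so this start is a port. Thus $\rho_t$ tests that the current vertex is a port carrying a surviving tag of type $t$.

By the two claims, the query holds exactly when, for every $t\ge1$, some region has both a tag of type $t$ and a surviving tag of type 0. This says that the vertices $i$ whose tag of type 0 survives form a vertex cover of $\Gamma$. The query therefore has probability $I(\Gamma)/2^n$. The instance and the query have polynomial size and are constructed in polynomial time. ∎
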